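\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage{cite}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{A short proof of the stability of phase retrieval for the biharmonic inverse source problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chang, Guo and Zhao recover the phase of a biharmonic wave from intensity measurements by adding two auxiliary point sources and solving a $2\times2$ linear system. They prove a lower bound for the determinant of this system and deduce a stability estimate. We give a short proof of both results for the same range of parameters. Green's identity compares the biharmonic determinant with its acoustic counterpart, which is in turn compared with a sine. The outcome is one explicit inequality that holds at every wave number, for both the field and its Laplacian. No asymptotic expansion is used.
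\end{abstract}

{\textbf{Keywords:} Biharmonic equation, phase retrieval, reference source, stability, Bessel cross-product, Green's identity}

\section{Introduction}

In many inverse source problems the sensors record only the modulus of the radiated field. One remedy is to let this field interfere with known reference waves. The phase is then read off from the intensities, and the source is reconstructed by a method designed for phased data, such as the Fourier method \cite{IP15, CGYZ23}.

For near-field acoustic data, this scheme is due to Zhang, Guo, Li and Liu \cite{IP18}, who use two point sources for each arc of the measurement circle. Their determinant estimate has since been applied to random sources \cite{CLSWZ}. For far-field data, Ji, Liu and Zhang \cite{JLZ} use the related principle that a complex number is determined by its distances to three non-collinear points. Other recent phase recovery formulas can be found in \cite{NS} for a spherical reference wave and in \cite{CX} for biharmonic scattering.

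Chang, Guo and Zhao \cite{CGZ} extended the scheme of \cite{IP18} to the biharmonic equation, whose fundamental solution also contains the modified Bessel function $K_0$. Their main results are a lower bound for the determinant of the phase retrieval system \cite[Theorem 4.1]{CGZ} and the resulting stability estimate \cite[Theorem 4.2]{CGZ}. Their proof, the only one we know of, follows \cite{IP18} in treating two frequency regimes separately. At high frequency it uses large-argument expansions of $J_0$, $Y_0$ and $K_0$ with error bounds. At the lowest frequency it uses small-argument expansions and bounds the remainders numerically. The same division is repeated in the stability analysis.

In the present work, both regimes are handled by the single inequality
\begin{equation}\label{eq:key}
	J_0(s)G(t)-G(s)J_0(t)\ge\frac{s^2}{8+s^2}\cdot\frac{2\sin(t-s)}{\pi t},\qquad 0<s<t\le s+\frac{\pi}{2},
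\end{equation}
where $G=Y_0\pm\frac{2}{\pi}K_0$. The idea is to estimate the contribution of $K_0$ relative to the acoustic determinant $J_0(s)Y_0(t)-Y_0(s)J_0(t)$. Green's identity shows that their ratio is at most $s(|J_0|K_1+|J_1|K_0)$ in modulus. This is smaller than the Wronskian expression $s(I_0K_1+I_1K_0)$, which equals one. Hence the $K_0$ term cannot cancel the acoustic term at any frequency.

The tools, namely comparison in the manner of Sturm and integrals of Lommel type, are classical \cite[Chapter XV and \S5.11]{Watson}. We have not found \eqref{eq:key} in the literature. The retrieval formula, the parameters, and the plan of passing from the determinant to stability by Cramer's rule all come from \cite{IP18, CGZ}, but no result of those papers is assumed.

Section~\ref{sec:pre} fixes the model and lists the textbook facts that we need. Section~\ref{sec:retrieval} recalls the linear system, and Section~\ref{sec:stability} contains the proofs. Section~\ref{sec:constants}, on which these proofs do not depend, shows that the numerical constants of \cite{CGZ} can be recovered as well.

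\section{Preliminaries}\label{sec:pre}

\subsection{Model problem}

Let $a>0$, and let the source $S\in L^2(\mathbb{R}^2)$ be supported in $V_0=(-a,a)^2$. For $k>0$, the outgoing solution of $\Delta^2u-k^4u=S$ in $\mathbb{R}^2$ is $u(x,k)=\int_{V_0}\Phi_k(x,z)S(z)\dd z$, where
\begin{equation}\label{eq:Phi}
	\Phi_k(x,z)=\frac{\ii}{8k^2}\left(H_0^{(1)}(k|x-z|)-H_0^{(1)}(\ii k|x-z|)\right).
\end{equation}
The task is to recover $u$ and $\Delta u$ on the circle $\Gamma_R=\{|x|=R\}$ from intensity measurements, for the wave numbers in
\[
\mathbb{K}_N=\left\{\frac{\pi}{a}|\bm l|:\bm l\in\mathbb{Z}^2,\ 1\le|\bm l|_\infty\le N\right\}\cup\{k_0\},\qquad k_0=\frac{\pi}{30a}.
\]

\subsection{Bessel functions}

The following facts can be found in \cite[Chapter 10]{NIST}. On $r>0$, the functions $J_0$ and $Y_0$ solve $(ry')'=-ry$, while $(rK_0')'=rK_0$. We have $J_0'=-J_1$, $K_0'=-K_1$ and $K_0,K_1>0$. The Wronskian identities are
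\begin{equation}\label{eq:Wronskian}
	J_0Y_0'-J_0'Y_0=\frac{2}{\pi r},\qquad I_0K_1+I_1K_0=\frac1r.
\end{equation}
Poisson's integral for $J_n$ and the power series of $I_n$, whose terms are positive, give
\begin{equation}\label{eq:JI}
	|J_n(r)|\le\left(\frac r2\right)^n\le\frac{I_n(r)}{1+r^2/8},\qquad n=0,1.
\end{equation}

For $\sigma=\pm1$, we define
\[
G_\sigma=Y_0+\frac{2\sigma}{\pi}K_0,\qquad F_\sigma=J_0+\ii G_\sigma .
\]
The connection formula $H_0^{(1)}(z)=\frac{2}{\pi\ii}K_0(-\ii z)$ shows that
\[
F_\sigma(r)=H_0^{(1)}(r)-\sigma H_0^{(1)}(\ii r)=\frac{2}{\pi\ii}\big(K_0(-\ii r)-\sigma K_0(r)\big).
\]
Finally, for $\Re z\ge0$, $z\ne0$, one has \cite[\S\S7.2--7.3]{Watson}
\[
K_0(z)=\frac{\ee^{-z}}{\sqrt{2z}}\int_0^\infty\ee^{-v}v^{-1/2}\left(1+\frac{v}{2z}\right)^{-1/2}\dd v .
\]
Since $|1+v/(2z)|\ge1$, it follows that
\begin{equation}\label{eq:upper}
	|F_\sigma(r)|\le(1+\ee^{-r})\sqrt{\frac{2}{\pi r}},\qquad r>0.
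\end{equation}

\section{Phase retrieval by auxiliary sources}\label{sec:retrieval}

We recall the construction of \cite[Section 3]{CGZ} in complex notation. Divide $\Gamma_R$ into $m$ equal arcs $\Gamma_1,\dots,\Gamma_m$, and let $d_j$ be the unit vector pointing to the midpoint of $\Gamma_j$. The auxiliary sources for $\Gamma_j$ are placed at $z_\ell=\lambda_\ell Rd_j$, $\ell=1,2$, where
\begin{equation}\label{eq:parameter}
	m\ge10,\quad\tau\ge6,\quad\lambda_1=\frac12,\quad
	(R,\lambda_2)=
	\begin{cases}
		\left(\tau a,\ \frac12+\frac{\pi}{2kR}\right), & k\ne k_0,\\[1mm]
		\left(6a,\ -\frac32\right), & k=k_0.
	\end{cases}
\end{equation}

Let $\square$ be the identity $\mathcal{I}$ or the Laplacian $\Delta$, and put
\[
(p,\sigma)=\begin{cases}(5,1), & \square=\mathcal{I},\\ (1,-1), & \square=\Delta.\end{cases}
\]
For fixed $j$ and $k$, consider the following functions of $x\in\Gamma_j$:
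\[
w=\square u(x,k),\qquad r_\ell=|x-z_\ell|,\qquad\phi_\ell=\square\Phi_k(x,z_\ell).
\]
The Laplacian multiplies the two terms of \eqref{eq:Phi} by $-k^2$ and $k^2$, respectively. Therefore
\begin{equation}\label{eq:phi}
	\phi_\ell=\frac{\ii\sigma}{8}\,k^{(1-p)/2}F_\sigma(kr_\ell).
\end{equation}

If the auxiliary sources have amplitudes $c_1,c_2>0$, the measured quantities are $|w|$ and $|w-c_\ell\phi_\ell|$. Expanding the square gives two real linear equations for $w$:
\begin{equation}\label{eq:system}
	2c_\ell\Re\big(\overline{\phi_\ell}\,w\big)=|w|^2-|w-c_\ell\phi_\ell|^2+c_\ell^2|\phi_\ell|^2,\qquad\ell=1,2.
\end{equation}
After multiplication by $-4/c_\ell$, this is the system for $(\Re w,\Im w)$ studied in \cite{CGZ}. Its matrix is
\[
D_{j,k}^\square=-8\begin{bmatrix}\Re\phi_1&\Im\phi_1\\ \Re\phi_2&\Im\phi_2\end{bmatrix}.
\]
By \eqref{eq:phi},
\begin{equation}\label{eq:det}
	\det D_{j,k}^\square=64\,\Im\big(\overline{\phi_1}\phi_2\big)=k^{1-p}\,W_\sigma(kr_1,kr_2),
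\end{equation}
where $W_\sigma$ is the antisymmetric function
\[
W_\sigma(s,t)=J_0(s)G_\sigma(t)-G_\sigma(s)J_0(t).
\]

\section{Stability of the phase retrieval}\label{sec:stability}

The first lemma is a comparison of classical type for the acoustic determinant.

\begin{lemma}\label{lem:acoustic}
	Let $0<s<t\le s+\pi/2$, and set
	\[
	y(r)=\frac\pi2\big(J_0(r)Y_0(t)-Y_0(r)J_0(t)\big).
	\]
	Then $y$ decreases on $[s,t]$ to $y(t)=0$, and $y(s)\ge\sin(t-s)/t$.
\end{lemma}

\begin{proof}
	Clearly $y(t)=0$, and $y'(t)=-1/t$ by \eqref{eq:Wronskian}. Bessel's equation can be written as $\big(\ee^{\ii r}(\ii y-y')\big)'=\ee^{\ii r}y'/r$. Integrating over $[\rho,t]$, with $s\le\rho\le t$, gives
	\[
	\ii y(\rho)-y'(\rho)=\frac{\ee^{\ii(t-\rho)}}{t}+\int_\rho^t\ee^{\ii(r-\rho)}\,\frac{-y'(r)}{r}\dd r .
	\]
	All the angles here lie in $[0,\pi/2]$. If $y'$ vanished somewhere in $[s,t)$, then at its largest zero $\rho$ the real part would be zero on the left and positive on the right. Hence $y'<0$ on $[s,t]$. The imaginary part at $\rho=s$ now gives the lower bound.
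\end{proof}

The second lemma brings in $K_0$ and proves \eqref{eq:key}.

\begin{lemma}\label{lem:key}
	For $0<s<t\le s+\pi/2$ and $\sigma=\pm1$,
	\[
	W_\sigma(s,t)\ge\frac{s^2}{8+s^2}\cdot\frac{2\sin(t-s)}{\pi t}.
	\]
\end{lemma}

\begin{proof}
	With $y$ as in Lemma~\ref{lem:acoustic},
	\[
	\frac\pi2W_\sigma(s,t)=y(s)+\sigma E,\qquad E=J_0(s)K_0(t)-K_0(s)J_0(t).
	\]
	The differential equations give $\big(r(yJ_0'-y'J_0)\big)'=0$ and $\big(r(yK_0'-y'K_0)\big)'=2ryK_0$. We integrate both over $[s,t]$ and use $y(t)=0$, $y'(t)=-1/t$:
	\begin{align*}
		J_0(t)&=-sy'(s)J_0(s)-sy(s)J_1(s),\\
		K_0(t)&=-sy'(s)K_0(s)+\mu,\qquad\mu:=2\int_s^t ryK_0\dd r-sy(s)K_1(s).
	\end{align*}
	When these are substituted into $E$, the terms with $y'(s)$ cancel, leaving
	\[
	E=\mu J_0(s)+sy(s)J_1(s)K_0(s).
	\]
	On $[s,t]$ we have $0\le y\le y(s)$ and $rK_0=-(rK_1)'$. So the integral in $\mu$ lies between $0$ and $sy(s)K_1(s)$, and thus $|\mu|\le sy(s)K_1(s)$. By \eqref{eq:JI} and \eqref{eq:Wronskian}, with all Bessel functions evaluated at $s$,
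	\[
	\frac{|E|}{y(s)}\le s\big(|J_0|K_1+|J_1|K_0\big)\le\frac{s(I_0K_1+I_1K_0)}{1+s^2/8}=\frac{8}{8+s^2}.
	\]
	Hence $\frac\pi2W_\sigma(s,t)\ge\frac{s^2}{8+s^2}\,y(s)$, and Lemma~\ref{lem:acoustic} finishes the proof.
\end{proof}

The determinant bound \cite[Theorem 4.1]{CGZ} now requires only the distances from $x$ to the two auxiliary sources.

\begin{theorem}\label{thm:det}
	Assume \eqref{eq:parameter}, and let $C=1/(400\tau a)$. Then, for both choices of $\square$ and for all $N$, $k\in\mathbb{K}_N$ and $j=1,\dots,m$,
	\[
	\big|\det D_{j,k}^\square\big|\ge Ck^{-p}\quad\text{on }\Gamma_j .
	\]
\end{theorem}

\begin{proof}
	Let $\theta$ be the angle between $x\in\Gamma_j$ and $d_j$. Then $\cos\theta\ge\cos\frac{\pi}{10}>0.95$ and $r_\ell^2=R^2(1+\lambda_\ell^2-2\lambda_\ell\cos\theta)$. In particular, $R/2\le r_1\le0.55R$.

	If $k\ne k_0$, then $kR\ge6\pi$, so $\lambda_2\le7/12$ and $r_2\ge5R/12$. As in \cite{IP18}, we take a difference of squares:
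	\[
	k(r_1^2-r_2^2)=\frac{\pi R}{2}(2\cos\theta-\lambda_1-\lambda_2)>0.4\pi R .
	\]
	Thus $r_2<r_1$ and $k(r_1-r_2)>0.4\pi/1.1>\pi/3$. If $k=k_0$, then $kR=\pi/5$ and $2.45R\le r_2\le2.5R$, so $k(r_2-r_1)\ge1.9\pi/5>\pi/3$.

	In either case $k|r_1-r_2|\le k|z_1-z_2|\le\pi/2$. Therefore $s=k\min\{r_1,r_2\}$ and $t=k\max\{r_1,r_2\}$ satisfy
	\begin{equation}\label{eq:geometry}
		\frac\pi3\le t-s\le\frac\pi2,\qquad s\ge\frac{\pi}{10},\qquad\frac{5kR}{12}\le s<t\le\frac{5kR}{2}.
	\end{equation}
	Lemma~\ref{lem:key} yields
	\begin{equation}\label{eq:W}
		W_\sigma(s,t)\ge\frac{\pi^2}{800+\pi^2}\cdot\frac{2\sqrt3}{5\pi kR}>\frac{1}{400kR}.
	\end{equation}
	The theorem follows from \eqref{eq:det} and $R\le\tau a$.
\end{proof}

\begin{remark}
	Unique solvability does not require \eqref{eq:parameter}. By Lemma~\ref{lem:key}, for any $k>0$ and any two points with $k|z_1-z_2|\le\pi/2$, the system \eqref{eq:system} is nonsingular at every $x\notin\{z_1,z_2\}$ that is not equidistant from them.
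\end{remark}

We turn to noisy data, and write $\|\cdot\|$ for the norm of $L^\infty(\Gamma_j)$. Let $0<\varepsilon<1$, and suppose that the measured moduli $b_0,b_1,b_2$ satisfy
\begin{equation}\label{eq:noise}
	\big\|b_0-|w|\big\|\le\varepsilon\|w\|,\qquad\big\|b_\ell-|w-c_\ell\phi_\ell|\big\|\le\varepsilon\|w-c_\ell\phi_\ell\|,\quad\ell=1,2.
\end{equation}
The retrieved field $w^\varepsilon$ is the unique solution of
\begin{equation}\label{eq:perturbed}
	2c_\ell\Re\big(\overline{\phi_\ell}\,w^\varepsilon\big)=b_0^2-b_\ell^2+c_\ell^2|\phi_\ell|^2,\qquad\ell=1,2.
\end{equation}
The amplitudes may be calibrated to the first measurement by taking
\begin{equation}\label{eq:amplitude}
	c_\ell=\|b_0\|/\|\phi_\ell\|.
\end{equation}
These numbers are positive unless $w\equiv0$, in which case $b_0=0$ and we put $w^\varepsilon=0$. For $\square=\mathcal{I}$, \eqref{eq:noise}--\eqref{eq:amplitude} is the setting of \cite[Theorem 4.2]{CGZ}.

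\begin{theorem}\label{thm:stability}
	There is an absolute constant $\kappa$ such that, under \eqref{eq:parameter} and \eqref{eq:noise}, for both choices of $\square$ and any $c_1,c_2>0$,
	\begin{equation}\label{eq:general}
		\|w^\varepsilon-w\|\le\kappa\varepsilon(2+\varepsilon)\sum_{\ell=1}^2\frac{U^2+(U+P_\ell)^2}{2P_\ell},
	\end{equation}
	where $U=\|w\|$ and $P_\ell=c_\ell\|\phi_\ell\|$. With the amplitudes \eqref{eq:amplitude},
	\begin{equation}\label{eq:stability}
		\|w^\varepsilon-w\|\le C_\varepsilon\|w\|,\qquad C_\varepsilon=\frac{5\kappa\varepsilon(2+\varepsilon)}{1-\varepsilon}.
	\end{equation}
\end{theorem}

\begin{proof}
	The identity \eqref{eq:system} holds for all amplitudes. We may therefore use it with the same $c_\ell$ as in \eqref{eq:perturbed}, even when these depend on the noise. Subtracting and applying \eqref{eq:noise}, we find that $h=w^\varepsilon-w$ satisfies
	\[
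	\big|\Re(\overline{\phi_\ell}\,h)\big|\le\varepsilon(2+\varepsilon)\,\frac{U^2+(U+P_\ell)^2}{2P_\ell}\,\|\phi_\ell\|.
	\]
	Cramer's rule reads
	\[
	\ii\,\Im(\overline{\phi_1}\phi_2)\,h=\Re(\overline{\phi_1}\,h)\,\phi_2-\Re(\overline{\phi_2}\,h)\,\phi_1 .
	\]
	So \eqref{eq:general} holds whenever $\kappa$ is an upper bound for
	\begin{equation}\label{eq:kappa}
		\frac{\|\phi_1\|\,\|\phi_2\|}{|\Im(\overline{\phi_1}\phi_2)|}=\frac{\|F_\sigma(kr_1)\|\,\|F_\sigma(kr_2)\|}{W_\sigma(s,t)}.
	\end{equation}
	By \eqref{eq:upper} and \eqref{eq:geometry}, the numerator on the right is at most $96/(5\pi kR)$. By \eqref{eq:W}, we may take $\kappa=2500$.

	Under \eqref{eq:amplitude}, $P_1=P_2=\|b_0\|$ lies between $(1-\varepsilon)U$ and $(1+\varepsilon)U$. The sum in \eqref{eq:general} is then $2U^2/P_1+2U+P_1\le5U/(1-\varepsilon)$, which proves \eqref{eq:stability}.
\end{proof}

\begin{remark}\label{rem:Delta}
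	An estimate of the form \eqref{eq:stability} for $\square=\Delta$ is stated without proof in \cite[Theorem 4.3]{CGZ}, where the only amplitudes defined are those calibrated to $u$. With those amplitudes \eqref{eq:general} still applies. A bound in terms of $\|\Delta u\|$ alone, however, then fails for general complex-valued sources, which is why \eqref{eq:amplitude} calibrates to $\Delta u$.

	To see the failure, fix $k$ and a smooth function $\chi$ that vanishes near the origin and equals $1$ for $|x|\ge a/2$. Then
	\[
	u(x)=\chi(x)\left(\frac{H_0^{(1)}(k|x|)}{H_0^{(1)}(kR)}+\frac{K_0(k|x|)}{K_0(kR)}\right)
	\]
	is the outgoing field of the source $S=\Delta^2u-k^4u$, which is supported in $V_0$. On $\Gamma_R$ we have $u=2$, so the amplitudes calibrated to $u$ are positive, while $w=\Delta u=0$. The data $b_0=0$ and $b_\ell=(1+\varepsilon)c_\ell|\phi_\ell|$ satisfy \eqref{eq:noise}, yet \eqref{eq:perturbed} gives $w^\varepsilon\ne0$.
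\end{remark}

\section{Numerical values of the constants}\label{sec:constants}

The numbers $400$ and $2500$ above are crude. The constants given in the proofs of \cite{CGZ} are
\[
C=\min\left\{\frac MR,\ \frac{3k_0}{20}\right\},\qquad C_\varepsilon=\frac{\sqrt2\,\varepsilon\eta_\varepsilon}{M}>\frac{110\,\varepsilon(1+\varepsilon)}{1-\varepsilon},
\]
where $M=0.87-3/(4\tau)$ and $\eta_\varepsilon\ge68(1+\varepsilon)/(1-\varepsilon)$. We check here that Theorems~\ref{thm:det} and~\ref{thm:stability} hold with constants at least as good.

For $k\ne k_0$, the proof of Theorem~\ref{thm:det} gives $s\ge5\pi/2$ and $t\le0.55kR$. Lemma~\ref{lem:key} then yields $W_\sigma(s,t)\ge0.88/(kR)$, and the quotient \eqref{eq:kappa} is less than $7$.

For $k=k_0$, we have $s\in[0.3,0.4]$ and $t\in[1.5,2]$. On $(0,2]$, the functions $J_0$ and $K_0$ are positive and decreasing, and $Y_0$ is increasing. The tables in \cite[Chapter 9]{AS} give
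\begin{align*}
	&J_0(0.4)>0.96, && Y_0(0.4)<-0.60, && \tfrac2\pi K_0(0.3)<0.88,\\
	&J_0(1.5)<0.52, && Y_0(1.5)>0.38, && \tfrac2\pi K_0(1.5)<0.14.
\end{align*}
Consequently,
\[
W_{1}(s,t)>0.96\cdot0.38-0.52\cdot0.28>0.21,\qquad W_{-1}(s,t)>0.96\cdot0.24>0.21 .
\]
By \eqref{eq:upper}, the numerator on the right of \eqref{eq:kappa} is less than $2.1$, so the quotient is less than $10$.

We may therefore take $\kappa=10$, and the two theorems hold, for both $u$ and $\Delta u$, with
\[
C=\min\left\{\frac{0.88}{\tau a},\ 0.21k_0\right\},\qquad C_\varepsilon=\frac{50\,\varepsilon(2+\varepsilon)}{1-\varepsilon}.
\]
In particular, \cite[Theorem 4.3]{CGZ} holds with its stated constant once the amplitudes are calibrated to $\Delta u$, as explained in Remark~\ref{rem:Delta}.

\end{document}
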